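\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\ucb}{\textsc{ucb-cbb}\xspace}
\newcommand{\oracle}{\textsc{fi-cbb}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\Rew}{\mathbf{Rew}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\gap}{\Delta^{i,j}_{\min}}
\newcommand{\dmax}{d_{\max}}

\title{Contextual Blocking Bandits without Mixing:\\
A Short Proof of the Regret Bound, and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual blocking bandits, rewards depend on a random context, and each play makes an arm unavailable for a fixed time. Basu, Papadigenopoulos, Caramanis and Shakkottai state a logarithmic bound on the approximate regret of \ucb, an algorithm that rounds an LP solution computed $M_t$ rounds earlier. We give a short, self-contained proof of this bound, on all instances and with a smaller leading term, after changing one thing in the algorithm: the choice of $M_t$. Some change is unavoidable, since we show that with the printed $M_t$ the regret is $\Omega(T^{0.6})$ on an instance with two arms. The proof counts available and blocked rounds. This one count replaces Markov chain coupling, opportunistic subsampling and triggering probability groups, and the only concentration result used is Hoeffding's inequality.
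\end{abstract}

\section{Introduction}

A server or a vehicle that accepts a task is busy for some time afterwards. Blocking bandits~\cite{BSSS19} add this feature to the stochastic multi-armed bandit problem. The contextual version, due to Basu et al.~\cite{BPCS21}, also lets the reward depend on the type of the arriving task. If $\dmax$ is the longest blocking time, the natural target is a fraction $\alpha=\dmax/(2\dmax-1)$ of the reward of a clairvoyant player.

The main result of~\cite{BPCS21} is its Theorem~2.\footnote{Statement numbers and constants refer to the arXiv version of~\cite{BPCS21}.} For $k$ arms, $m$ contexts and a universal constant $C$, it asserts that the algorithm \ucb satisfies
\begin{equation}\label{eq:target}
\alpha\Reg(T)\le \sum_{i,j}\frac{C(k+m)\log T}{\gap}
+\frac{\pi^2}{6}\sum_{i,j}\log\left(\frac{2(k+m)}{\gap}\right)\Delta_{\max}+6\dmax .
\end{equation}
The gaps compare extreme points of a linear program (Definition~\ref{def:gaps}). The second sum is meaningful only for finite gaps, so we assume finite gaps whenever we refer to~\eqref{eq:target}.

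\subsection{Key challenges}

Blocking costs the player both reward and information. The two losses are hard to control because the current LP solution is correlated with the set of available arms. To weaken the correlation, \ucb uses in round $t$ the solution from round $t-M_t$. We call $M_t$ the \emph{lag}. The analysis in~\cite{BPCS21} bounds the loss of reward by coupling non-homogeneous Markov chains. It bounds the loss of information separately, by grouping LP solutions according to their triggering probabilities and subsampling the rounds of each group.

The coupling step contains an error. An arm with a long blocking time forgets its state more slowly than is claimed there, and as a result \emph{the bound~\eqref{eq:target} is false for the printed lag}. Any proof must therefore repair the algorithm.

\subsection{Our contribution}

\begin{itemize}
\item \emph{A short proof.} We let $t-M_t$ be the last time at which the clock or a sample count reached a power of two. The indices, the LP, the sampling rule and the skipping routine are unchanged. For this lag we prove (Theorem~\ref{thm:main})
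\[
\alpha\Reg(T)\le\sum_{i,j}\frac{48\ln T}{\gap}+16k^2m\log(2T)+\dmax ,
\]
which implies~\eqref{eq:target} with $C=34$ and removes the factor $k+m$ from the gap-dependent term. Blocking is handled by one counting inequality that is valid at stopping times (Lemma~\ref{lem:count}). It is applied once and covers reward and information together. The whole proof is in Sections~\ref{sec:full} and~\ref{sec:bandit}.

\item \emph{The need for a repair.} With the printed lag, the $\alpha$-regret is $\Omega(T^{0.6})$ on a fixed instance. Enlarging the constant in the lag does not restore~\eqref{eq:target} on all instances (Theorem~\ref{thm:hard}).

\item \emph{What holds for the original algorithm.} We also bound the regret under deterministic logarithmic lags (Theorem~\ref{thm:sched}). The printed algorithm satisfies~\eqref{eq:target} when $\dmax\le6$. With a lag of order $\dmax\log t$, the regret is always logarithmic, and~\eqref{eq:target} holds whenever the LP optimum is unique.
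\end{itemize}

The last two items are not used in the proof of Theorem~\ref{thm:main}.

\subsection{Related work}

The model, the LP bound and the algorithm come from~\cite{BPCS21}, whose rounding follows Dickerson et al.~\cite{DSSX18}. We reprove everything that we use from these papers. We know of no other proof of~\eqref{eq:target} and no earlier correction. The follow-up works~\cite{APBCS21,PC21} treat models without contexts.

The ingredients of our proof have precedents. Recomputing a policy only when a count doubles is the device of Jaksch, Ortner and Auer~\cite{JOA10}. Splitting time into idle and busy periods is classical for loss systems, which Levi and Radovanovi\'c~\cite{LR10} use to obtain half of an LP bound for reusable resources. Atsidakou et al.~\cite{APBCS21} likewise charge blocked rounds to earlier plays. Subtracting the gap from the confidence width is the reverse amortization of Wang and Chen~\cite{WC17}. Avoiding triggering probability groups by charging realized plays is due to Liu et al.~\cite{LZW23}, in a model without blocking. What we add is the observation that the counting inequality supplies both the factor $\alpha$ and the realized plays that this charging needs, so that no mixing estimate is required.

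\section{Problem definition}

\paragraph{Model.}
Arms are indexed by $i\in[k]$ and contexts by $j\in[m]$. The contexts $j_1,j_2,\dots$ are i.i.d., with known probabilities $f_j>0$. After seeing $j_t$, the player plays one available arm or passes. The successive plays of a pair $(i,j)$ yield i.i.d.\ rewards in $[0,1]$ with unknown mean $\mu_{i,j}$, independent of all other randomness. Arm $i$ has a known integer \emph{delay} $d_i\ge1$: a play in round $t$ blocks it in rounds $t+1,\dots,t+d_i-1$. All arms are initially available, and the horizon $T$ is unknown.

The \emph{state} of arm $i$ at the start of a round is the number of rounds it must still wait, an element of $\{0,\dots,d_i-1\}$. Let $F_{i,t}$ indicate that $i$ is available in round $t$, and let $Y_{i,j,t}$ indicate that $i$ is played in round $t$ under context $j$. We write $H_t$ for the history of rounds $1,\dots,t-1$, and $T_{i,j}(t)=\sum_{\tau<t}Y_{i,j,\tau}$. The symbol $\log$ has base $2$, and $x^+=\max\{x,0\}$.

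\paragraph{Oracle and approximate regret.}
Let $\Rew^*(T)$ be the largest expected reward of a player who knows the means and all contexts in advance, but not the reward realizations. Put
\[
\alpha_i=\frac{d_i}{2d_i-1},\qquad \alpha=\min_i\alpha_i,\qquad\text{and note that}\quad 1-\frac{d_i-1}{d_i}\,\alpha_i=\alpha_i .
\]
An algorithm with expected reward $\Rew(T)=\E\sum_{t\le T}\sum_{i,j}\mu_{i,j}Y_{i,j,t}$ has \emph{$\alpha$-regret}
\[
\alpha\Reg(T)=\alpha\cdot\Rew^*(T)-\Rew(T).
\]

\section{The full-information problem}\label{sec:full}

\paragraph{LP upper bound.}
Let $\OPT$ be the value of the following program in the variables $Z=(z_{i,j})$:
\begin{equation}\tag{LP}\label{lp}
\max\ \sum_{i,j}\mu_{i,j}z_{i,j}\quad\text{s.t.}\quad
\sum_j z_{i,j}\le\frac1{d_i}\ \ \forall i,\qquad
\sum_i z_{i,j}\le f_j\ \ \forall j,\qquad Z\ge0 .
\end{equation}
Every feasible point has $\sum_{i,j}z_{i,j}\le1$, so $\OPT\le1$.

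\begin{lemma}\label{lem:lp}
$\Rew^*(T)\le T\cdot\OPT+\dmax$.
\end{lemma}

\begin{proof}
Let $n_{i,j}$ be the expected number of plays of $(i,j)$ by the oracle. Then $\sum_jn_{i,j}\le\lceil T/d_i\rceil\le(T+\dmax)/d_i$ and $\sum_in_{i,j}\le Tf_j$. Hence $n/(T+\dmax)$ is feasible, and $\Rew^*(T)=\sum_{i,j}\mu_{i,j}n_{i,j}\le(T+\dmax)\OPT$.
\end{proof}

\paragraph{Online randomized rounding.}
The rule \oracle of~\cite{BPCS21} can be started in any round $s$, with any feasible $Z$ determined by $H_s$. In round $t\ge s$ it samples arm $i$ with probability $z_{i,j_t}/f_{j_t}$, and no arm with the remaining probability. If the sampled arm is available, it is played with probability
\begin{equation}\label{eq:beta}
\beta_{i,t}=\min\{1,\alpha_i/q_{i,t}\},\qquad\text{where }\alpha_i/0=\infty .
\end{equation}
Here $q_{i,t}$ is the probability that $i$ would be available in round $t$, given its state in round $s$, if the rule ran forever. Explicitly, let $x_i=\sum_jz_{i,j}$, and let $t_0\le s+d_i-1$ be the first round from $s$ on in which $i$ is available. Then $q_{i,t}=0$ for $s\le t<t_0$, and
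\begin{equation}\label{eq:q}
q_{i,t}=1-x_i\sum_{\tau=\max\{t_0,\,t-d_i+1\}}^{t-1}\beta_{i,\tau}\,q_{i,\tau}\qquad(t\ge t_0).
\end{equation}
As long as the rule is in use,
\begin{equation}\label{eq:play}
\E[Y_{i,j,t}\mid H_t]=z_{i,j}\,\beta_{i,t}\,F_{i,t}.
\end{equation}
The next lemma says that the rule keeps its rate of play even if it is stopped at a time that depends on the plays.

\begin{lemma}[Counting]\label{lem:count}
Suppose that \oracle is run during $J=\{s,\dots,s+L-1\}$, where $L$ is bounded and the event $\{t\in J\}$ is determined by $H_t$. Let $N_{i,j}=\sum_{t\in J}Y_{i,j,t}$. Then
\[
\E[N_{i,j}\mid H_s]\ \ge\ \alpha\,z_{i,j}\,\E[L\mid H_s]-2d_iz_{i,j}.
\]
\end{lemma}

\begin{proof}
Condition on $H_s$, and drop the index $i$ from $d,x,q,\beta,F$. Since $\beta_\tau q_\tau\le\alpha_i$ and $x\le1/d$, equation~\eqref{eq:q} gives $q_t\ge1-\frac{d-1}{d}\alpha_i=\alpha_i$ for all $t\ge t_0$. Thus $\beta_tq_t=\alpha_i$ for all $t\ge t_0$. For $t\ge s+2d-2$ the sum in~\eqref{eq:q} has $d-1$ terms, so
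\[
\frac1{\beta_t}=\frac{q_t}{\alpha_i}=\gamma,\qquad\text{where }\gamma=\frac1{\alpha_i}-(d-1)x\ \ge1 .
\]
Let $B=\sum_{t\in J}\beta_tF_t$, and consider a round $t\in J$ with $t\ge s+2d-2$. If the arm is available, the round contributes $1$ to $\gamma B$. Otherwise the arm is blocked by a play made in $J$, and each play blocks $d-1$ rounds. Therefore, on every sample path,
\[
L-2d\ \le\ \gamma B+(d-1)\sum_jN_{i,j}.
\]
As $\{t\in J\}$ is determined by $H_t$, equation~\eqref{eq:play} gives $\E N_{i,j}=z_{i,j}\E B$. Taking expectations,
\[
\E L-2d\le\bigl(\gamma+(d-1)x\bigr)\E B=\E B/\alpha_i .
\]
Multiply by $\alpha_iz_{i,j}$ and use $\alpha\le\alpha_i\le1$.
\end{proof}

\section{The bandit problem}\label{sec:bandit}

\subsection{The bandit algorithm: \ucb}

\paragraph{Dynamic LP.}
Let $\hat\mu_{i,j,n}$ be the average of the first $n$ rewards of $(i,j)$. The index of this pair is
\[
\bar\mu_{i,j}(t)=\min\left\{1,\ \hat\mu_{i,j,T_{i,j}(t)}+\sqrt{\frac{3\ln t}{2T_{i,j}(t)}}\right\},
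\]
or $1$ if $T_{i,j}(t)=0$. Let $Z(t)$ be an optimal extreme point of~\eqref{lp} with $\bar\mu(t)$ in place of $\mu$. Ties may be broken by any rule that depends on $H_t$.

\paragraph{Delayed exploitation and conditional skipping.}
Given a lag $M_t$, put $s_t=\max\{1,t-M_t\}$. In round $t$, \ucb samples an arm from $Z(s_t)$ as above and, if the arm is available, plays it with probability~\eqref{eq:beta}. To compute $q_{i,t}$, it starts from the actual state of arm $i$ in round $s_t$ and propagates the state distribution through the rounds $\tau=s_t,\dots,t-1$. In this calculation an available arm is played in round $\tau$ with probability
\begin{equation}\label{eq:hazard}
p_{i,\tau}=\beta_{i,\tau}\sum_jz_{i,j}(s_\tau).
\end{equation}
The resulting mass on state $0$ is $q_{i,t}$. This is the routine \textsc{compq} of~\cite{BPCS21}.

\paragraph{Choice of the lag.}
The \emph{scheduled lag} with parameter $c\ge2$ is
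\begin{equation}\label{eq:sched}
M_t=\lfloor c\ln t\rfloor+2\dmax+8 .
\end{equation}
Algorithm~1 of~\cite{BPCS21} is the case $c=c_*:=2/\ln\frac{e^2}{e^2-1}\in(13.75,13.76)$. We replace it as follows.

\begin{definition}[Doubling lag]
Round $t$ is a \emph{refresh round} if $t\in\{1,2,4,\dots\}$, or if some pair $(i,j)$ was played in round $t-1$ and $T_{i,j}(t)\in\{1,2,4,\dots\}$. The doubling lag is $M_t=t-s_t$, where $s_t$ is the last refresh round that is at most $t$.
\end{definition}

The \emph{phase} of a refresh round $s$ is $\{t\le T:s_t=s\}$. During it, \ucb is exactly \oracle started in round $s$ with the point $Z(s)$. Since $H_t$ determines $s_t$, Lemma~\ref{lem:count} applies to every phase. The phase of $s$ has at most $s$ rounds, because $(s,2s]$ contains a power of two. The clock and each of the $km$ counts cause at most $\log(2T)$ refreshes, so there are at most $(km+1)\log(2T)$ phases.

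\subsection{Analysis of the $\alpha$-regret}

\begin{definition}[Gaps~\cite{WC17,BPCS21}]\label{def:gaps}
For an extreme point $Z$ of~\eqref{lp}, let $\Delta_Z=\OPT-\sum_{i,j}\mu_{i,j}z_{i,j}$, and let $\Delta_{\max}$ be the largest of these values. Let $\gap$ be the infimum of $\Delta_Z$ over the extreme points with $\Delta_Z>0$ and $z_{i,j}>0$.
\end{definition}

Fix $T$. Let $\rho(0)=1$, and $\rho(n)=\min\{1,\sqrt{6\ln T/n}\}$ for $n\ge1$. We add to each mean reward a \emph{charge} $\kappa$ that pays for the current uncertainty:
\[
\kappa_{i,j}(n)=\bigl(2\rho(n)-\gap\bigr)^+,\qquad
w_{i,j}(s)=\mu_{i,j}+\kappa_{i,j}\bigl(T_{i,j}(s)\bigr)\in[0,3].
\]
The charges are nonincreasing in $n$, and
\begin{equation}\label{eq:integral}
\kappa_{i,j}(0)\le2,\qquad
\sum_{n\ge1}\kappa_{i,j}(n)\le\int_0^\infty\left(\sqrt{\frac{24\ln T}{u}}-\gap\right)^{+}du=\frac{24\ln T}{\gap}.
\end{equation}
The next two lemmas show that the charges make up for a suboptimal LP solution and that their total is small.

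\begin{lemma}[Optimism]\label{lem:opt}
For $s\le T$, the event $G_s=\{\sum_{i,j}w_{i,j}(s)z_{i,j}(s)\ge\OPT\}$ fails with probability at most $2km(s-1)/s^3$.
\end{lemma}

\begin{proof}
Hoeffding's inequality~\cite{H63} states that $\Pro(|\hat\mu_{i,j,n}-\mu_{i,j}|>\varepsilon)\le2e^{-2n\varepsilon^2}$. Apply it with $\varepsilon=\sqrt{3\ln s/(2n)}$ to all pairs and all $1\le n<s$. Outside an event of probability at most $2km(s-1)/s^3$, every pair satisfies
\[
\mu_{i,j}\le\bar\mu_{i,j}(s)\le\mu_{i,j}+\rho_{i,j},\qquad\text{where }\rho_{i,j}=\rho(T_{i,j}(s)).
\]
Assume this, and write $Z=Z(s)$. Since $Z$ is optimal for the indices, $\OPT\le\sum_{i,j}\bar\mu_{i,j}(s)z_{i,j}$, and so $\Delta_Z\le\sum_{i,j}\rho_{i,j}z_{i,j}$. If $\Delta_Z=0$, then $G_s$ holds because the charges are nonnegative. Otherwise $\Delta_Z\ge\gap$ whenever $z_{i,j}>0$. Using $\sum_{i,j}z_{i,j}\le1$, we get
\[
\Delta_Z\le2\sum_{i,j}\rho_{i,j}z_{i,j}-\Delta_Z
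\le\sum_{i,j}(2\rho_{i,j}-\Delta_Z)z_{i,j}
\le\sum_{i,j}\kappa_{i,j}(T_{i,j}(s))\,z_{i,j},
\]
which is $G_s$.
\end{proof}

\begin{lemma}[Total charge]\label{lem:charge}
With the doubling lag, on every sample path,
\[
\sum_{t\le T}Y_{i,j,t}\,\kappa_{i,j}(T_{i,j}(s_t))\le2+\frac{48\ln T}{\gap}.
\]
\end{lemma}

\begin{proof}
Suppose that the $r$-th play of $(i,j)$ occurs in round $t$. If $r\ge2$, the interval $[r/2,r-1]$ contains a power of two, and a refresh occurred when the count reached it. Hence $T_{i,j}(s_t)\ge\lfloor r/2\rfloor$, which also holds for $r=1$. The sum is thus at most $\kappa_{i,j}(0)+2\sum_{n\ge1}\kappa_{i,j}(n)$, and~\eqref{eq:integral} applies.
\end{proof}

\begin{theorem}\label{thm:main}
On every instance and for every $T\ge1$, \ucb with the doubling lag satisfies
\[
\alpha\Reg(T)\le\sum_{i,j}\frac{48\ln T}{\gap}+16k^2m\log(2T)+\dmax ,
\]
where an infinite gap contributes zero. In particular,~\eqref{eq:target} holds with $C=34$.
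\end{theorem}

\begin{proof}
Fix $s\le T$ and a history $H_s$ for which $s$ is a refresh round. Let $L$ be the length of its phase and $N_{i,j}$ the number of plays of $(i,j)$ in it. Multiply Lemma~\ref{lem:count} by $w_{i,j}(s)\in[0,3]$ and sum over the pairs. Since $\sum_{i,j}d_iz_{i,j}(s)\le k$ and $L\le s$,
\begin{align*}
\E\Bigl[\sum_{i,j}w_{i,j}(s)N_{i,j}\Bigm|H_s\Bigr]
&\ge\alpha\,\E[L\mid H_s]\sum_{i,j}w_{i,j}(s)z_{i,j}(s)-6k\\
&\ge\alpha\,\OPT\cdot\E[L\mid H_s]-s\,\ind(G_s\text{ fails})-6k .
\end{align*}
Sum over the refresh rounds and take expectations. The left side becomes $\Rew(T)$ plus the expected total charge, and the phase lengths add up to $T$. By Lemmas~\ref{lem:opt} and~\ref{lem:charge},
\[
\Rew(T)+2km+\sum_{i,j}\frac{48\ln T}{\gap}\ \ge\ \alpha T\cdot\OPT-\sum_{s\le T}\frac{2km}{s}-6k(km+1)\log(2T).
\]
Since $\sum_{s\le T}1/s\le\log(2T)$, the three error terms that do not involve gaps total at most $(2+2+12)k^2m\log(2T)$. Lemma~\ref{lem:lp} now gives the first claim.

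Finite gaps are at most $1$, so the second sum in~\eqref{eq:target} is nonnegative. For $T\ge2$ we have $48\ln T\le34\log T$ and $16k^2m\log(2T)\le\sum_{i,j}32k\log T/\gap$, which yields~\eqref{eq:target} with $C=34$. For $T=1$ the regret is at most $1\le6\dmax$.
\end{proof}

\section{Hardness for scheduled lags}

We now explain why the lag had to change. The proofs for this section are in Appendix~\ref{app}.

\begin{theorem}\label{thm:hard}
Consider \ucb with the scheduled lag~\eqref{eq:sched}.
\begin{enumerate}
\item[(a)] Fix $c\ge2$ and an integer $d\ge2$ with $\theta:=c\ln d/(d-1)<1$. With one context and two arms of delay $d$ and constant reward $1$, both gaps equal $1/d$, and
\[
\alpha\Reg(T)=\Omega\bigl(T^{1-\theta}/\ln T\bigr)\qquad(T\to\infty).
\]
For $c=c_*$ and $d=200$ this is $\Omega(T^{0.6})$, so~\eqref{eq:target} fails for every $C$.
\item[(b)] Even if $c$ may depend on the instance, there is no universal $C$ for which~\eqref{eq:target} holds on all instances and under all tie-breaking rules.
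\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.}
In (a) there is nothing to learn and the LP has no ties. An arm is played with conditional probability $\min\{q_{i,t},\alpha\}/d$, so any fluctuation of $q_{i,t}$ below $\alpha$ is a loss that is never recovered. The transition matrix of an arm has determinant $\pm1/d$, and hence a nontrivial eigenvalue of modulus at least $d^{-1/(d-1)}$. After a lag of $M_t$ rounds, fluctuations of order $t^{-\theta}$ remain. In (b), each of seven worthless arms is used for a full lag before the algorithm reacts.\hfill$\blacksquare$

\medskip
The faulty step in~\cite{BPCS21} is inequality (v) of the coupling-time estimate in the proof of its Lemma~1. There, a lower bound of $1/e$ on the probability of state $0$ is used conditionally on the two chains not having met, although it was proved only unconditionally. Running the coupling in blocks of $d_i-1$ rounds gives a valid but slower rate, and leads to the following bound. The additive cost of the lag in it is of the kind familiar from delayed feedback~\cite{JGS13}.

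\begin{theorem}\label{thm:sched}
With the scheduled lag~\eqref{eq:sched}, \ucb satisfies
\[
\alpha\Reg(T)\le\sum_{i,j}\frac{24\ln T}{\gap}+2kM_T+5km+\dmax+\sum_{t\le T}t^{-0.45c/\dmax}.
\]
In particular,~\eqref{eq:target} holds with a universal $C$ if $c=c_*$ and $\dmax\le6$, and also if $c=3\dmax$ and~\eqref{lp} has a unique optimal solution.
\end{theorem}

\appendix

\section{Scheduled lags: omitted proofs}\label{app}

\subsection{Properties of $s_t$}

Under~\eqref{eq:sched} we have $t-M_t=\lceil t-c\ln t\rceil-2\dmax-8$. If this is at least $2$, then $t>11$ and $t>c\ln t>2c$. From that point on, $t-c\ln t$ has derivative greater than $1/2$. Hence $s_t$ is nondecreasing and takes each value $s\ge2$ at most twice.

By induction on $t$, the history $H_{s_t}$ determines $Z(s_\tau)$ and $\beta_{i,\tau}$ for all $\tau\le t$. Given $H_{s_t}$, the state of arm $i$ in rounds $s_t,\dots,t$ is therefore the Markov chain with play probabilities~\eqref{eq:hazard}. Consequently,
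\begin{equation}\label{eq:cond}
q_{i,t}=\E[F_{i,t}\mid H_{s_t}],\qquad
\E[Y_{i,j,t}\mid H_{s_t}]=z_{i,j}(s_t)\min\{q_{i,t},\alpha_i\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}[Proof of (a)]
The feasible region is $[0,1/d]^2$, so both gaps are $1/d$. All indices equal $1$, so $Z(s)=(1/d,1/d)$ for every $s$. A given arm is thus sampled with probability $1/d$, independently across rounds. Fix one arm and drop its index. Put
\[
\delta_t=\E(\alpha-q_t)^+,\qquad \eta_t=\E|q_t-\alpha|,\qquad D=\sum_{t\le T}\delta_t .
\]

\emph{Fluctuations cause regret.}
By~\eqref{eq:cond}, our arm is played in round $t$ with probability $(\alpha-\delta_t)/d$, and the other arm with probability at most $\alpha/d$. Playing both arms periodically shows that $\Rew^*(T)\ge2T/d-1$. Hence
\begin{equation}\label{eq:regD}
\alpha\Reg(T)\ge D/d-1 .
\end{equation}
For $t\ge d$,
\[
\E q_t=1-\sum_{\tau=t-d+1}^{t-1}\frac{\alpha-\delta_\tau}{d}=\alpha+\frac1d\sum_{\tau=t-d+1}^{t-1}\delta_\tau .
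\]
Since $\eta_t=\E q_t-\alpha+2\delta_t$ and $\eta_t\le1$, it follows that
\begin{equation}\label{eq:etaD}
\sum_{t\le T}\eta_t\le d+3D .
\end{equation}

\emph{Comparison with a homogeneous chain.}
Let $P$ be the transition matrix of an arm that is played whenever it is sampled and available. Its nonzero entries are $P(0,0)=1-1/d$, $P(0,d-1)=1/d$, and $P(x,x-1)=1$ for $1\le x\le d-1$. Take $t$ with $s=t-M_t\ge d$, and let $S$ be the state of our arm in round $s$. From round $s$, run a copy of $P$ that starts at $S$ and uses the same samples. It agrees with our arm until our arm is sampled and available but not played. In round $\tau$, this event has probability $\E[q_\tau(1-\beta_\tau)]/d=\E(q_\tau-\alpha)^+/d\le\eta_\tau$. Thus $\E|P^{M_t}(S,0)-q_t|\le\sum_{\tau=s}^{t-1}\eta_\tau$, and
\begin{equation}\label{eq:compare}
\E\bigl|P^{M_t}(S,0)-\alpha\bigr|\le\sum_{\tau=t-M_t}^{t}\eta_\tau .
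\end{equation}

\emph{The homogeneous chain forgets slowly.}
Only the cyclic permutation contributes to $\det P$, so $|\det P|=1/d$. As $P$ is irreducible, its eigenvalue $1$ is simple. Hence some complex eigenvalue $\lambda\ne1$ has $|\lambda|\ge d^{-1/(d-1)}$. Let $\ell$ be a left eigenvector for $\lambda$ with $\sum_x|\ell(x)|=1$. Since $\lambda\neq1$, we have $\sum_x\ell(x)=0$. Also $\ell(0)\ne0$, because otherwise the equations $\lambda\ell(d-1)=\ell(0)/d$ and $\lambda\ell(x)=\ell(x+1)$, for $1\le x\le d-2$, would force $\ell=0$. For every $M$, therefore,
\[
\max_x|P^M(x,0)-\alpha|\ \ge\ \Bigl|\sum_x\ell(x)\bigl(P^M(x,0)-\alpha\bigr)\Bigr|
=|\ell(0)|\,|\lambda|^M\ \ge\ |\ell(0)|\,d^{-M/(d-1)} .
\]

\emph{Conclusion.}
Our arm is available if it was not sampled in the previous $d-1$ rounds, which has probability at least $(1-1/d)^{d-1}\ge1/e$. As $\beta_\tau\ge1/2$, it is played in any given round with probability at least $1/(2ed)$. For $x\ge1$, we have $S=x$ exactly when it is played in round $s-d+x$. So $S$ takes every value with probability at least $1/(2ed)$.

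For large $T$ and $T/2<t\le T$, the left side of~\eqref{eq:compare} is then at least $b\,d^{-M_T/(d-1)}$, where $b=|\ell(0)|/(2ed)>0$ depends only on $d$. Sum over these $t$. Each $\eta_\tau$ appears at most $M_T+1$ times, so~\eqref{eq:etaD} gives
\[
(M_T+1)(d+3D)\ \ge\ \frac{bT}{2}\,d^{-M_T/(d-1)}=\Omega(T^{1-\theta}).
\]
Together with~\eqref{eq:regD}, this proves the lower bound. For $c=c_*$ and $d=200$ we have $\theta<0.37$.
\end{proof}

\begin{proof}[Proof of (b)]
Take two equally likely contexts and nine arms. Arms $1,\dots,8$ have delay $1$, and arm $9$ has delay $d\ge4$. Arms $1,\dots,7$ always pay $0$, and arms $8$ and $9$ always pay $1$. Then $\OPT=1$ and $\Rew^*(T)=T$.

The extreme points with one nonzero entry are suboptimal, so all gaps are finite. The row constraints of arms $1,\dots,8$ are redundant, so every extreme point has $z_{8,j}\in\{0,\frac12-z_{9,j}\}$ for both $j$. A suboptimal extreme point therefore has $z_{8,j}=0$ for some $j$, and its gap is at least $\frac12-\frac1d\ge\frac14$. For $T=14d$, the right side of~\eqref{eq:target} is thus $6d+O(\log d)$.

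Break ties by assigning each context entirely to the lowest-numbered arm whose index is $1$. Arm $8$ always has index $1$, so this is an optimal extreme point and arm $9$ is never used. In either context, arm $r+1$ can be played in round $t$ only if arm $r$ was played in that context before round $s_t$, hence more than $2d$ rounds before $t$. So no reward is collected in the first $14d$ rounds, and $\alpha\Reg(14d)\ge7d$. Let $d\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sched}}

\begin{proof}
Let $\varepsilon_t=t^{-0.45c/\dmax}$.

\emph{Availability.}
We claim that $q_{i,t}\ge\alpha_i-\varepsilon_t$. This is clear if $d_i=1$, so let $d=d_i\ge2$. For $\max\{1,t-d+1\}\le\tau<t$, put $q'_\tau=\E[F_{i,\tau}\mid H_{s_t}]$. If $s_t=1$, then $q'_\tau=q_{i,\tau}$. Otherwise $\tau-s_t\ge c\ln t+\dmax$ and $s_\tau\le s_t$. Fix $H_{s_t}$. Both $q'_\tau$ and $q_{i,\tau}$ are probabilities of state $0$ in round $\tau$ for the chain~\eqref{eq:hazard}, run from two distributions in round $s_t$.

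Drive both copies by the same independent coins, where coin $\sigma$ shows heads with probability $p_{i,\sigma}\le1/d$ and an available copy is played on heads. After $d-1$ consecutive tails, both copies are in state $0$, and they agree from then on. There are at least $c\ln t/\dmax$ disjoint blocks of $d-1$ rounds in $[s_t,\tau)$, and each consists of tails with probability at least $1/e$. Hence $|q'_\tau-q_{i,\tau}|\le(1-1/e)^{c\ln t/\dmax}\le\varepsilon_t$. Since $p_{i,\tau}q_{i,\tau}\le\alpha_i/d$,
\[
1-q_{i,t}=\sum_\tau p_{i,\tau}q'_\tau\le\frac{d-1}{d}(\alpha_i+\varepsilon_t)\le1-\alpha_i+\varepsilon_t ,
\]
as claimed.

By~\eqref{eq:cond} and the claim, $\E[\sum_{i,j}w_{i,j}(s_t)Y_{i,j,t}\mid H_{s_t}]\ge\alpha\OPT-\varepsilon_t-\ind(G_{s_t}\text{ fails})$. By Lemma~\ref{lem:opt}, the failure probabilities sum to at most $4km\sum_{s\ge2}s^{-2}\le3km$. Therefore
\begin{equation}\label{eq:schedsum}
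\E\sum_{t\le T}\sum_{i,j}w_{i,j}(s_t)Y_{i,j,t}\ \ge\ \alpha T\cdot\OPT-\sum_{t\le T}\varepsilon_t-3km .
\end{equation}

\emph{Charges.}
Fix $(i,j)$ and let $K_t=\kappa_{i,j}(T_{i,j}(t))$, a nonincreasing sequence in $[0,2]$. Writing $K_{s_t}-K_t$ as a telescoping sum gives
\[
\sum_{t\le T}Y_{i,j,t}K_{s_t}\le\sum_{t\le T}Y_{i,j,t}K_t+\sum_{\tau<T}(K_\tau-K_{\tau+1})\sum_{t=\tau+1}^{\tau+M_T}\ind(j_t=j).
\]
The first sum on the right is at most $2+24\ln T/\gap$ by~\eqref{eq:integral}. The second has expectation at most $2f_jM_T$, because $K_\tau-K_{\tau+1}$ is independent of the contexts after round $\tau$. Sum over the pairs and combine with~\eqref{eq:schedsum} and Lemma~\ref{lem:lp} to obtain the stated bound.

\emph{The two special cases.}
We may assume $T\ge2$. In both cases $\varepsilon_t\le1/t$. As finite gaps are at most $1$, the only term that needs attention is $2kM_T=O(k\dmax\log T)$. If $\dmax\le6$, the first sum in~\eqref{eq:target} absorbs it. If the optimum $Z^*$ is unique, it suffices to find a pair with $\gap\le1/\dmax$. For $k=1$, every finite gap is at most $\OPT\le1/\dmax$. For $k\ge2$, let arm $i$ have delay $d=\dmax$.
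\begin{itemize}
\item If row $i$ of $Z^*$ is nonzero, set it to zero. The result lies on the face $\sum_jz_{i,j}=0$.
\item Otherwise, scale $Z^*$ by $1-1/d$ and set $z_{i,j}=f_j/d$ for all $j$. The result lies on the face $\sum_jz_{i,j}=1/d$.
\end{itemize}
In each case the face contains a point of value at least $\OPT-1/d$, does not contain $Z^*$, and is not $\{0\}$. Since $\mu\ge0$, a best extreme point of the face can be taken nonzero. Its gap lies in $(0,1/d]$, so any pair in its support will do.
\end{proof}

\end{document}
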